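# A short proof of polynomial-time separation and optimization for rational mixed-integer bipartite covers

Claude

*Autonomous unpublished manuscript*

January 2027 (research note)

**Abstract.** Kriebel proved that optimization, strong separation and hull membership take polynomial time for mixed-integer bipartite covers with sign-unrestricted variables, rational data and rational queries. We give a short proof of his full theorem that starts from separation. Sorting the fractional parts of a query selects at most $n+1$ slices of the feasible set. One linear system then either writes the query as an average of points in these slices or, through Farkas' lemma, yields a violated inequality. A brief induction shows that this inequality is valid. Membership and separation thus need only linear programming, and optimization follows from the classical separation–optimization equivalence. The proof uses no proximity theorem and no algorithm for submodular or L-convex minimization.

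## 1 Problem and approach

Consider a bipartite graph with classes $U,V$, edge set $E\subset U\times V$ and $n$ vertices. Given demands $b\in\mathbb Q^E$ and a set $I\subset U\cup V$ of integer coordinates, its mixed-integer covers form the set

$$S=\{x\in\mathbb R^n: x_u+x_v\ge b_{uv}\ (uv\in E),\ x_i\in\mathbb Z\ (i\in I)\}.$$

Conforti [1] asked how hard it is to decide membership in $\operatorname{conv}(S)$. Kriebel [2, Theorem 1] answered the question for rational queries as follows.

**Theorem 1.** *Let the graph, $I$ and $b$ all be part of the input, and measure time in the total binary input length.*

1. *The set $\operatorname{conv}(S)$ is a rational polyhedron, in particular closed. A polynomial bound on the encoding length of its facet inequalities is computable in polynomial time.*
2. *Exact membership and strong separation for $\operatorname{conv}(S)$ take polynomial time at every rational query.*
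3. *Given rational $c$, one can find in polynomial time a rational minimizer of $c^Tx$ on $S$ or, if the infimum is $-\infty$, a point of $S$ and an integral improving recession direction.*

We assume $n\ge1$, since there is nothing to prove otherwise. Either of $E$ and $I$ may be empty.

Earlier work treats half-integral demands [3] or gives formulations whose size grows with the common denominator of $b$ [4]. For arbitrary denominators, Kriebel confines the integer coordinates to a box by proximity, encodes the feasible assignments as a ring family, and minimizes a submodular function given by an LP oracle. He then bounds the facet complexity and passes from optimization to separation. Zambelli [5] obtains strongly polynomial optimization for all totally unimodular matrices with at most two nonzeros per row. His reduction is brief, but it invokes a proximity theorem and an L-convex minimization algorithm, which itself calls submodular minimization. To reach Theorem 1 from it, one still adds the facet bound and the passage to separation.

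We separate directly, so no optimization algorithm has to be designed. The outside tools are polynomial-time linear programming, Farkas' lemma, and two general facts about rational polyhedra from [6], stated in Sections 4 and 5. The earlier route to Theorem 1 uses these tools, or their equivalents, as well.

The ingredients have known sources. The sign change and the closure under minimum and maximum appear in both [2] and [5]. Lemma 2 is a form of the greedy inequality of Edmonds [7] and Lovász [8], which extends to L-convex functions by Murota's theory [9]. Yu and Küçükyavuz [10, Proposition 3.2] call it a shifted extremal polymatroid inequality. Their paper is closest to ours in strategy: it uses these inequalities to separate over, and hence minimize over, a class of mixed-integer epigraphs that includes the continuous mixing set. Our system (2) is Balas's disjunctive formulation [11] with the weights fixed in advance. Lemma 4 is an explicit case of Meyer's theorem [12]. Both lemmas are proved here from scratch. What we add is the combination that reduces membership for bipartite covers to system (2) and turns its Farkas certificate into a cut.

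## 2 Difference variables and a chain of slices

On each edge with both ends in $I$, replace $b_{uv}$ by $\lceil b_{uv}\rceil$. This leaves $S$ unchanged. Negating the coordinates in $V$ then carries $S$ to

$$T=\{y\in P: y_I\in\mathbb Z^I\},\qquad\text{where}\quad P=\{y\in\mathbb R^n: y_u\ge y_v+b_{uv}\ (uv\in E)\}.$$

It suffices to prove Theorem 1 for $T$. The set $T$ is invariant under adding or subtracting the all-ones vector $\mathbf 1$. It is also closed under coordinatewise minimum $\wedge$ and maximum $\vee$, because these operations are monotone and commute with adding a constant.

Suppose $m=|I|\ge1$, and number the elements of $I$ as $1,\dots,m$ in any order. For $p^0\in\mathbb Z^I$, define a chain of integer vectors and the *slices* of $T$ above them:

$$p^j=p^0+e_1+\dots+e_j,\qquad P_j=\{y\in P: y_I=p^j\}\qquad(0\le j\le m).\tag{1}$$

**Lemma 2.** *If an affine function $h$ attains minimum value $0$ on each of $P_0,\dots,P_m$, then $h\ge0$ on $T$.*

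*Proof.* The difference $h(y+\mathbf 1)-h(y)$ is a constant, and this constant is zero because $P_m=P_0+\mathbf 1$. Continue the chain to all $j\ge0$ by $p^{j+m}=p^j+\mathbf 1$, with slices $P_{j+m}=P_j+\mathbf 1$. Consecutive terms still differ by a unit vector, and $h$ has minimum $0$ on every $P_j$.

After translation by an integer multiple of $\mathbf 1$, any $z\in T$ satisfies $p^0\le z_I\le p^j$ for some $j$. We prove $h(z)\ge0$ for such points by induction on $j$. If $j=0$, then $z\in P_0$. If $j\ge1$, choose $w\in P_{j-1}$ with $h(w)=0$. Since $z+w=(z\wedge w)+(z\vee w)$,

$$h(z)=h(z\wedge w)+h(z\vee w).$$

The first term is nonnegative by induction, as $p^0\le(z\wedge w)_I\le p^{j-1}$. The integer vector $(z\vee w)_I$ lies between $p^{j-1}$ and $p^j$, so it equals one of them. Hence $z\vee w\in P_{j-1}\cup P_j$, and the second term is nonnegative too. $\square$

## 3 Exact separation from one linear system

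**Proposition 3.** *Given $q\in\mathbb Q^n$, one can find in polynomial time either an expression of $q$ as a convex combination of at most $|I|+1$ rational points of $T$, or a rational affine function $h$ with $h(q)<0$ and $h\ge0$ on $T$.*

*Proof.* If $q$ violates an inequality of $P$, return that inequality. If $q\in P$ and $I$ is empty, return $q$ itself. Assume now that $q\in P$ and $m\ge1$.

*The chain.* Let $p^0=\lfloor q_I\rfloor$ and $t=q_I-p^0$. Number $I$ so that $t_1\ge\dots\ge t_m$, breaking ties by putting $U$ before $V$, and form the chain (1). With $t_0=1$ and $t_{m+1}=0$, set

$$\lambda_j=t_j-t_{j+1}\qquad(0\le j\le m).$$

These weights are nonnegative and sum to $1$, and $\lambda_0>0$.

Every slice $P_j$ is nonempty. To see this, first take an edge $uv$ with both ends in $I$. Its demand is an integer, so $q\in P$ gives $p^0_u\ge p^0_v+b_{uv}$. If this inequality is strict, it survives raising coordinate $v$ by one. If it is tight, then $t_u\ge t_v$, so the chain raises $u$ before $v$. In both cases every $p^j$ satisfies the edge. All other edges have an end outside $I$. They are satisfied by giving the value $N$ to $U\setminus I$ and $-N$ to $V\setminus I$, for large $N$.

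*The test.* Use linear programming to solve

$$y^j\in P_j\quad(0\le j\le m),\qquad \sum_{j=0}^m\lambda_jy^j=q.\tag{2}$$

The weights are known numbers, so this is a linear system in $(m+1)n$ unknowns. A rational solution is the required convex combination.

*The cut.* Suppose (2) is infeasible. Write $P_j=\{y:My\ge d^j\}$, with one matrix $M$ for all $j$. By Farkas' lemma, the system

$$\pi^j\ge0,\quad M^T\pi^j=\lambda_ja\quad(0\le j\le m),\qquad \sum_{j=0}^m(\pi^j)^Td^j=a^Tq+1$$

in the unknowns $a,\pi^0,\dots,\pi^m$ has a rational solution, which we compute. Since $\lambda_0>0$, the vector $a$ is a nonnegative combination of the rows of $M$. Thus $a^Ty$ is bounded below on each of the nonempty slices, and we can compute the finite values

$$f_j=\min\{a^Ty:y\in P_j\}.$$

Multiplying $My\ge d^j$ by $\pi^j$ at a minimizer gives $\lambda_jf_j\ge(\pi^j)^Td^j$. Therefore $\sum_j\lambda_jf_j>a^Tq$. Define

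$$h(y)=a^Ty-f_0-\sum_{i=1}^m(f_i-f_{i-1})(y_i-p^0_i).\tag{3}$$

On $P_j$ the sum telescopes and $h(y)=a^Ty-f_j$, whose minimum there is $0$. Lemma 2 gives $h\ge0$ on $T$. At the query,

$$h(q)=a^Tq-f_0-\sum_{i=1}^m(f_i-f_{i-1})t_i=a^Tq-\sum_{j=0}^m\lambda_jf_j<0.$$

System (2) and its Farkas system have polynomial encoding length. Hence so do the computed vector $a$ and the $m+1$ programs that define the $f_j$. The whole procedure takes polynomial time. $\square$

For example, in the original variables take $x_1+x_3\ge\frac12$ and $x_2+x_3\ge0$, with $I=U=\{1,2\}$ and query $(\frac12,0,0)$. The chain is $(0,0),(1,0),(1,1)$, with weights $\frac12,\frac12,0$. The least values of $x_3$ on the slices are $\frac12,0,-\frac12$. Their weighted average is positive, so (2) is infeasible. Formula (3), applied to the linear form $x_3$, gives the cut $x_1+x_2+2x_3\ge1$.

## 4 Generators of the hull and facet complexity

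Let $k$ be the product of the demand denominators, and let $B$ be the least positive integer with $|b_e|\le B$ for all $e\in E$. Put $H=n(B+1)$ and define the finite sets

$$X=T\cap\tfrac1k\mathbb Z^n\cap[0,H]^n,\qquad R=\{r\in\{-1,0,1\}^n:r_u\ge r_v\ (uv\in E)\}.$$

We need only the sizes of their elements and never list them.

**Lemma 4.** $\operatorname{conv}(T)=\operatorname{conv}(X)+\operatorname{cone}(R)$.

*Proof.* For $r\in R$ we have $T+r\subset T$, and hence $\operatorname{conv}(T)+r\subset\operatorname{conv}(T)$. By iteration and convexity, the same holds for every nonnegative multiple of $r$. So the right side is contained in the left.

Conversely, the right side is convex, so it suffices to show that it contains each $y\in T$. Since $kb$ is integral, the points $\frac1k\lfloor ky+\theta\mathbf 1\rfloor$ with $0\le\theta<1$ belong to $T$. There are finitely many of them, and their average over $\theta$ is $y$. We may therefore assume $y\in\frac1k\mathbb Z^n$. Since $\pm\mathbf 1\in R$, we may also assume $y\ge0$.

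If $y\notin X$, some coordinate exceeds $n(B+1)$. The sorted list of $0,y_1,\dots,y_n$ then has a gap longer than $B+1$. Let $r$ be the indicator vector of the coordinates above this gap. No edge $uv$ has $v$ above the gap and $u$ below it, because $y_v-y_u\le B$. Thus $r\in R$. An edge with $u$ above and $v$ below has $y_u-y_v>b_{uv}+1$. So $y-r$ is again a nonnegative point of $T\cap\frac1k\mathbb Z^n$, and its coordinate sum is smaller by at least one. Finitely many such subtractions lead to a point of $X$. $\square$

We now use the standard conversion from generators to inequalities [6, Lemma 6.2.4]:

> If $Q\subset\mathbb R^n$ is the convex hull of finitely many rational vectors plus the cone of finitely many rational vectors, each of encoding length at most $\nu$, then $Q$ is defined by rational inequalities, each of encoding length at most $3n^2\nu$.

Every coordinate of a vector in $X\cup R$ has numerator and denominator at most $kH$ in absolute value. So we may take $\nu=2n(1+\lceil\log_2(kH+1)\rceil)$. Hence $\operatorname{conv}(T)$ is a rational polyhedron defined by inequalities of encoding length at most

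$$\varphi=6n^3\bigl(1+\lceil\log_2(kH+1)\rceil\bigr).\tag{4}$$

This number is polynomial in the input length and computable in polynomial time.

## 5 Optimization and scope

The last tool is the following direction of the Grötschel–Lovász–Schrijver equivalence [6, Theorem 6.4.9]:

> Let a nonempty polyhedron $Q\subset\mathbb R^n$ be defined by rational inequalities, each of encoding length at most $\varphi$. Given $n$, $\varphi$, a rational $c$ and a strong separation oracle for $Q$, one can find either a rational minimizer of $c^Ty$ on $Q$ or a rational recession direction $r$ of $Q$ with $c^Tr<0$. The algorithm is oracle-polynomial in $n$, $\varphi$ and the encoding length of $c$.

*Proof of Theorem 1.* Lemma 4 and (4) prove part 1, and Proposition 3 proves part 2. For part 3, negate the entries of $c$ indexed by $V$. The point equal to $B$ on $U$ and $0$ on $V$ lies in $T$, so the quoted theorem applies to $Q=\operatorname{conv}(T)$, with Proposition 3 as the oracle.

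If it returns a minimizer $q$, apply Proposition 3 once more to write $q$ as a convex combination of rational points of $T$. None of these points costs less than $q$, so each one with positive weight is a minimizer on $T$.

If it returns a direction $r$, then $r_u\ge r_v$ on every edge, because $Q\subset P$. Multiply $r$ by the product of its denominators and return it with the feasible point above. Every nonnegative integer step along this direction stays in $T$, and the cost tends to $-\infty$. Negating the coordinates in $V$ transfers all outputs back to $S$. $\square$

The argument also gives an explicit criterion: for $I\ne\emptyset$, a rational point of $P$ lies in $\operatorname{conv}(T)$ exactly when (2) is feasible. That system depends on the query, so it is not a compact extended formulation. We do not recover the strongly polynomial optimization bound or the wider matrix class of [5], and we do not address the subtree conjecture of [1].

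This note was prepared by an AI system and has not been refereed. No step relies on machine computation.
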